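# Almost Exponential Noise Decay in TV-Regularized Parallel-Beam SPECT Reconstruction of a Uniform Phantom

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the noise in maximum *a posteriori* reconstruction with the three-dimensional total variation (TV) penalty, for an idealized parallel-beam SPECT system with fine sampling and a background proportional to the dose. The phantom is a uniform cube of $N^3$ voxels with $t$ expected counts per voxel, and the regularization parameter is $\lambda$. In the high-count limit with $\Lambda^2:=\lambda^2tN$ fixed, the coefficient of variation is $\sqrt{N/t}$ times a random factor. We prove that, for large $\Lambda$, the supremum over $N$ of the mean square of this factor lies between $\exp(-C\Lambda^2/\ln\Lambda)$ and $\exp(-c\Lambda^2/\ln^5\Lambda)$. The decay in the normalized dose $\Lambda^2$ is therefore exponential up to logarithms, and a logarithm is necessary. If the penalty does not couple the slices, the same quantity is at least $c\Lambda^{-8}$. For Poisson data at finite dose, with $\lambda\le1$ and logarithmically many expected counts per bin, we show that the reconstruction is exactly constant with high probability once $\Lambda^2\ge C\ln N(\ln\ln N)^5$. The upper bounds come from a nonlinear solution of a random divergence equation.

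## 1 Introduction

In single-photon emission computed tomography (SPECT), image noise limits how far the administered dose can be reduced. A standard measure of noise is the coefficient of variation (CV) of the reconstruction over a region of uniform activity. For a fixed linear method, the random part of the CV is inversely proportional to the square root of the dose.

Krol, Li, Shen and Xu [11] introduced the preconditioned alternating projection algorithm for the Poisson likelihood with a total variation (TV) penalty. They tested it with a parallel-beam projector, which treats the slices separately, and a three-dimensional penalty, which couples them. Their Table 4 departs strikingly from the square-root law. When the counts are multiplied by about 11 and the regularization parameter is halved, the CV falls from 4.09% to 0.12%. This is a factor of 34, whereas the square root of the dose ratio is 3.3. It is natural to ask what law the minimizer of this model obeys, and whether the coupling of the slices matters.

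Later work has improved the convergence theory of algorithms for such models [4, 14], and the robustness of TV reconstruction at low dose has been examined numerically [2]. The classical noise formulas of emission tomography [1, 7] rest on linearization. They do not apply at a uniform image, where TV is not differentiable. Nikolova [16] showed that nonsmooth penalties produce exactly flat regions, and Meyer [13] characterized the vanishing of a TV-denoised image by the existence of a bounded vector field with prescribed divergence. Hütter and Rigollet [8] bounded the risk of TV denoising by using the least-squares solution of that divergence equation. Minimax rates over balls of bounded variation are known for the Radon transform [5]. To our knowledge, the noise law for a uniform phantom in tomography has not been determined.

The problem is critical in the sense of Imry and Ma [9]. The backprojected noise is independent between slices and has correlation of order $1/|x-y|$ within a slice. Its sum over a cube of side $L$ is thus of order $L^2$, the same order as the surface area, so noise and penalty compete at every scale. Planar white noise is critical in the same sense, and there the competition produces the factor $(\ln L)^{3/4}$ of Leighton and Shor [12] and of Ding and Wirth [6]. The exponent turns out to be different here.

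In this paper we consider a uniform cube of $N^3$ voxels and a finely sampled ideal scanner whose background is proportional to the dose. Let $t$ be the expected count per voxel, $\lambda$ the regularization parameter and $\Lambda^2:=\lambda^2tN$. As $t\to\infty$ with $N$ and $\Lambda$ fixed, $\sqrt{t/N}\,\mathrm{CV}$ converges in distribution. We denote the second moment of the limit by $V_N(\Lambda)$. Our main result is that, for large $\Lambda$,
$$
\exp\Big(-\frac{C\Lambda^2}{\ln\Lambda}\Big)\le\sup_N V_N(\Lambda)\le\exp\Big(-\frac{c\Lambda^2}{\ln^5\Lambda}\Big).\tag{1}
$$
For the slice-by-slice penalty, the supremum decays no faster than a power of $\Lambda$.

Used in our argument, the least-squares vector field gives only $\exp(-c\Lambda)$ in (1). We construct a better field one scale at a time. At each scale we add a curl which makes the new increment tangent to a level surface of a convex potential, so that the potential grows only to second order. The principle that orthogonal oscillatory increments add in squares is familiar from Nash's work [15], and nonlinear constructions of bounded solutions of critical divergence equations go back to Bourgain and Brezis [3]. The parallel-beam geometry presents a further difficulty, because its noise spectrum is singular along the axis of rotation. We treat this by using a potential that confines the field to a narrow cylinder.

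The paper has seven sections. Section 2 describes the model and its high-count limit. Section 3 relates the noise to a convex functional of the backprojected data. Sections 4 and 5 prove the upper and the lower bounds. Section 6 treats Poisson data at finite dose, and Section 7 contains concluding remarks.

## 2 The Poisson-TV Model for a Uniform Phantom

In this section we state the one assumption on the scanner that we need, verify it for an ideal parallel-beam system, and derive the high-count limit.

We begin with notation. Let $N\ge2$ and $d:=N^3$. We identify $u\in\mathbb R^d$ with the function that is constant on each unit voxel of $[0,N]^3$ and zero elsewhere. We write $u^\circ\in\mathbb R^d$ for $u$ minus its mean, $\|\cdot\|$ for the $\ell^2$- or $L^2$-norm, and $1$ for the vector of ones. Points of $\mathbb R^3$ are written $x=(x',x_3)$, where $x_3$ is the axial coordinate. As in [11], $\mathrm{TV}(u)$ is the sum over the voxels of the Euclidean norm of the three backward differences, with differences across the boundary set to zero. Omitting the axial difference defines the slice-by-slice penalty $\mathrm{TV}'$.

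Let $A$ be a nonnegative $m\times d$ system matrix and $\gamma\in\mathbb R^m$ a positive vector. The phantom is $t1$, and the data are independent counts
$$
g=\mathrm{Poisson}(\bar g),\qquad \bar g:=t(A1+\gamma).
$$
For $R=\mathrm{TV}$ or $R=\mathrm{TV}'$, a reconstruction $f_\star$ is any solution of
$$
\min\{\langle Af,1\rangle-\langle\ln(Af+t\gamma),g\rangle+\lambda R(f):f\in\mathbb R^d_+\}.\tag{2}
$$
Solutions exist when $A$ has no zero column [11, Proposition 2.1]. We measure noise over the whole cube and relative to the true activity:
$$
\mathrm{CV}(f):=\frac{\|f^\circ\|}{t\sqrt d}.
$$

Let $\mathcal R$ be the planar Radon transform, with angles in $[0,\pi)$. For bounded, compactly supported functions $v$ on $\mathbb R^2$ and $u$ on $\mathbb R^3$, we set
$$
\|v\|_-^2:=\|\mathcal Rv\|^2=\iint\frac{v(x)v(y)}{|x-y|}\,dx\,dy=\frac1{2\pi}\int\frac{|\hat v(\xi)|^2}{|\xi|}\,d\xi,
$$
$$
\|u\|_H^2:=\int\|u(\cdot,x_3)\|_-^2\,dx_3=\frac1{4\pi^2}\int\frac{|\hat u(\xi)|^2}{|\xi'|}\,d\xi .
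$$
Restricting the planar Fourier integral to $[-\pi,\pi]^2$ shows that
$$
\|u\|_H\ge c\|u\|,\qquad u\in\mathbb R^d.\tag{3}
$$
If $v=\operatorname{div}w$, then $|\hat v|\le|\xi||\hat w|$, and hence
$$
\|v\|_-^2\le2\pi\|v\|\|w\|.\tag{4}
$$

Define $M:=\sqrt N\operatorname{diag}(A1+\gamma)^{-1/2}A$. Throughout the paper we assume that
$$
\kappa^{-1}\|u\|_H\le\|Mu\|\le\kappa\|u\|_H,\qquad u\in\mathbb R^d.\tag{H}
$$
The letters $c$ and $C$ denote positive constants that depend only on $\kappa$ and may change from line to line. The word "large" refers to thresholds of the same kind.

We now describe the ideal scanner. In each slice, parametrize lines by their angle and their signed distance from the center. Partition $[0,\pi)\times[-N,N]$ into congruent rectangular bins $b$ of size $\Delta\theta\times\Delta s$. For a slice $v$ of $u$, let the entry of $Au$ at the bin $b$ be $\pi^{-1}\int_b\mathcal Rv$, so that $A^\top1=1$. Let every entry of $\gamma$ equal $\gamma_0N|b|$, where $\gamma_0>0$ is fixed. The background is then a fixed fraction of the expected counts.

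**Proposition 2.1.** *There is an absolute constant $\delta_0>0$ such that, if $\Delta s\le\delta_0$ and $\Delta\theta\le\delta_0/N$, the ideal scanner satisfies* (H) *with $\kappa$ depending only on $\gamma_0$.*

*Proof.* The entries of $A1+\gamma$ lie between $\gamma_0N|b|$ and $(\gamma_0+1)N|b|$. Hence $\|Mu\|^2$ is comparable to the sum over the slices of $\|\mathcal P\mathcal Rv\|^2$, where the orthogonal projection $\mathcal P$ averages over the bins. Writing the variance on each bin as a double integral gives
$$
\|\mathcal Rv-\mathcal P\mathcal Rv\|^2\le2\sup_{|\alpha|\le\Delta\theta,\ |h|\le\Delta s}\|\mathcal Rv(\cdot+\alpha,\cdot+h)-\mathcal Rv\|^2 .
$$
By the Fourier slice theorem and the inequality $|e^{ih|\xi|}-1|^2\le2|h||\xi|$, the shift by $h$ contributes at most $C|h|\|v\|^2$. The shift by $\alpha$ replaces $v$ with a rotated copy $v_\alpha$. Integrating along the rotation, we have $v_\alpha-v=\operatorname{div}w$ with $\|w\|\le|\alpha|N\|v\|$. By (4), this shift contributes at most $C|\alpha|N\|v\|^2$. By (3), the total is at most $C\delta_0\|\mathcal Rv\|^2$, with $C$ absolute. It suffices to take $C\delta_0\le1/2$. ☐

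With bins of about this size, $m$ is of order $N^3$ and every $\bar g_i$ is of order $t$.

We next rescale (2). Set
$$
f=t1+\sqrt{tN}\,u,\qquad \Lambda:=\lambda\sqrt{tN},\qquad \zeta^t_i:=\frac{g_i-\bar g_i}{\sqrt{\bar g_i}}.
$$
Up to an additive constant, the objective becomes $\mathcal L(Mu)+\Lambda R(u)$, where
$$
\mathcal L(v):=\sum_i\Big[\sqrt{\bar g_i}\,v_i-g_i\ln\Big(1+\frac{v_i}{\sqrt{\bar g_i}}\Big)\Big].\tag{5}
$$
Let $\zeta$ be a standard Gaussian vector in $\mathbb R^m$, and let
$$
u_\star:=\arg\min\big\{\tfrac12\|Mu\|^2-\langle\zeta,Mu\rangle+\Lambda R(u):u\in\mathbb R^d\big\}.\tag{6}
$$
The minimizer is unique by (3) and (H). The following limit is of the type studied by Knight and Fu [10].

**Proposition 2.2.** *If $t\to\infty$ with $N$, $A$, $\gamma$ and $\Lambda$ fixed, then $\sqrt{t/N}\,\mathrm{CV}(f_\star)$ converges in distribution to $\|u_\star^\circ\|/\sqrt d$.*

*Proof.* By the central limit theorem and Skorokhod's representation, we may assume that $\zeta^t\to\zeta$ almost surely. Taylor's formula gives $\mathcal L(v)\to\frac12\|v\|^2-\langle\zeta,v\rangle$ locally uniformly. The constraint $u\ge-\sqrt{t/N}$ is eventually inactive on every bounded set. The objectives are convex and their limit has a unique minimizer, so their minimizers converge to $u_\star$. ☐

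We denote $d^{-1}\mathbb E\|u_\star^\circ\|^2$ by $V_N(\Lambda)$ when $R=\mathrm{TV}$, and by $V_N'(\Lambda)$ when $R=\mathrm{TV}'$.

## 3 Characterizations of the Noise

In this section we reduce upper bounds for the noise to an estimate of a convex functional, and lower bounds to the construction of test images.

For a face $F$ of a voxel, let $[u]_F$ be the jump of $u$ across $F$ in the positive coordinate direction. We put $J(u):=\sum_F|[u]_F|$, where the sum includes the faces on the boundary of the cube.

**Lemma 3.1.** *If $u=u^\circ$, then*
$$
\|u\|_1\le CN\,\mathrm{TV}(u),\qquad J(u)\le C\,\mathrm{TV}(u),\qquad\|Mu\|\le C\,\mathrm{TV}(u).
$$

*Proof.* The first estimate is the Poincaré inequality for the cube. On each grid line, the modulus of an end value is at most the average of $|u|$ plus the variation along the line. Summing over the lines and using the first estimate gives the second.

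For a slice $v$, splitting the Fourier integral at $|\xi|=\|v\|/\|v\|_1$ gives $\|v\|_-^2\le C\|v\|_1\|v\|$. Summation of axial jumps shows that $\|v\|_1\le J(u)$. The planar Sobolev inequality shows that the sum of $\|v\|$ over the slices is at most $CJ(u)$. Thus $\|u\|_H\le CJ(u)$, and the third estimate follows. ☐

For $y\in\mathbb R^d$ we define the nonnegative convex function
$$
\Phi_\Lambda(y):=\max\{\langle y,u\rangle-\Lambda\,\mathrm{TV}(u):u=u^\circ,\ \|u\|\le1\}.
$$
Let $e_0:=M1/\|M1\|$, and let $\Pi$ be the orthogonal projection onto $e_0^\perp$.

**Proposition 3.2.** *The solution of* (6) *has the following properties.*

*(i) If $R=\mathrm{TV}$, then $\|u_\star^\circ\|\le C\,\Phi_\Lambda(M^\top\Pi\zeta)$.*

*(ii) Let $R$ be either penalty, and let $u\in[-1,1]^d$ be a random image, possibly depending on $\zeta$. Suppose that each slice of $u$ is supported on disjoint $L\times L$ squares and has mean zero on each of them. If $\mathbb E[\langle\zeta,Mu\rangle-\Lambda R(u)]\ge\alpha d$ with $\alpha>0$, then*
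$$
\big(d^{-1}\mathbb E\|u_\star^\circ\|^2\big)^{1/2}\ge c\alpha^2/L-C/d .
$$

*Proof.* Optimality under the addition of constants gives $\langle Mu_\star-\zeta,e_0\rangle=0$. Optimality under scaling gives $\langle Mu_\star-\zeta,Mu_\star\rangle+\Lambda R(u_\star)=0$. Together they yield
$$
\|\Pi Mu_\star\|^2=\langle M^\top\Pi\zeta,u_\star^\circ\rangle-\Lambda R(u_\star^\circ).\tag{7}
$$
Since $\Pi Mu_\star=M(u_\star-\beta1)$ for some $\beta\in\mathbb R$, the left side is at least $c\|u_\star^\circ\|^2$. This proves (i).

By (H), the columns of $M$ have bounded norm, so $\mathbb E\|M^\top\Pi\zeta\|^2\le Cd$. Moreover, $\|Mu_\star\|^2=\langle\zeta,e_0\rangle^2+\|\Pi Mu_\star\|^2$. It follows from (7) that
$$
\mathbb E\|Mu_\star\|^2\le1+Cd\,\big(d^{-1}\mathbb E\|u_\star^\circ\|^2\big)^{1/2}.\tag{8}
$$
By the dual form of the Poincaré inequality on the squares, each slice $v$ of $u$ is the divergence of a field of norm at most $CL\|v\|$. Hence (4) gives $\|Mu\|^2\le CLd$. Optimality of $u_\star$ and subadditivity of $R$ imply that
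$$
\langle\zeta,Mu\rangle-\Lambda R(u)\le\langle Mu_\star,Mu\rangle .
$$
Taking expectations, we obtain $\mathbb E\|Mu_\star\|^2\ge c\alpha^2d/L$. Comparison with (8) proves (ii). ☐

## 4 Analysis of the Upper Bound

In this section we write the backprojected noise as the divergence of a moderately small field plus a very small remainder.

We start with a deterministic lemma that describes one step of the construction. For $a>0$, define on the cylinder $\mathcal C:=\{y\in\mathbb R^3:|y'|<a\}$ the convex potential
$$
\Psi(y):=\sqrt{a^2+y_3^2}-a\ln\big(1-|y'|^2/a^2\big).
$$
Let $e_3$ be the axial unit vector. Put $\nu(y):=\nabla\Psi(y)/|\nabla\Psi(y)|$ for $y\ne0$, and $\nu(0):=e_3$.

**Lemma 4.1.** *Let $y\in\mathcal C$, $\nu:=\nu(y)$, and let $D\in\mathbb R^3$ satisfy $|D|\le G$. Define*
$$
p:=-(\nu\cdot D)e_3+bD,\qquad b:=\begin{cases}\nu_3,&G\le a/10,\\0,&G>a/10.\end{cases}\tag{9}
$$
*Then $y+p\in\mathcal C$ and $\Psi(y+p)\le\Psi(y)+30G^2/a$.*

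*Proof.* If $G>a/10$, then $p$ is axial, and $\Psi$ increases by at most $G\le10G^2/a$.

Suppose that $G\le a/10$. Then $\nu\cdot p=0$, so $\nabla\Psi(y)\cdot p=0$. Put $w:=1-|y'|^2/a^2$. The transaxial part of $\nabla\Psi(y)$ is $2y'/(aw)$, and its axial part has modulus at most 1. Hence $|\nu_3|\le w$ if $|y'|\ge a/2$, while $w\ge3/4$ otherwise. In both cases $|\nu_3|\le2w$. Consequently $|p'|\le2wG$ and $|p_3|\le2G$.

We have $1-|y'+p'|^2/a^2=w(1-\tau)$, where
$$
\tau:=\frac{2y'\cdot p'}{a^2w}+\frac{|p'|^2}{a^2w},\qquad|\tau|\le\frac{4G}a+\frac{4G^2}{a^2}\le\frac{4.4\,G}{a}<\frac12 .
$$
Thus $y+p\in\mathcal C$. We now use $-\ln(1-\tau)\le\tau+\tau^2$, together with the bound $1/a$ for the second derivative of $\sqrt{a^2+y_3^2}$. This gives
$$
\Psi(y+p)-\Psi(y)\le\nabla\Psi(y)\cdot p+\frac{|p'|^2}{aw}+a\tau^2+\frac{p_3^2}{2a}\le(4+20+2)\frac{G^2}a .\qquad☐
$$

We recall some facts about centered stationary Gaussian fields. A field with a compactly supported, integrable spectral density has a smooth version. Applying a Fourier multiplier multiplies the density by the squared modulus of the multiplier. The parts of a field with frequencies in disjoint symmetric sets are independent. We write $\|X\|_{L^n}:=(\mathbb E|X|^n)^{1/n}$. A centered Gaussian vector satisfies $\|X\|_{L^n}\le C\sqrt n\,\|X\|_{L^2}$.

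The next proposition is the main step. It allows the size of the axial component of the field to be traded against the size of the other two.

**Proposition 4.2.** *Let $n$ be a large integer and $1\le a\le\sqrt{n\ln n}$. Let $S$ be a centered stationary Gaussian field on $\mathbb R^3$ whose spectral density is at most $C|\xi|^{-3}$ and vanishes outside $\{2^{-n}<|\xi|\le1\}$. Then there is a smooth random vector field $Y$ with $\operatorname{div}Y=\partial_3S$ such that, for every $x$,*
$$
\|Y'(x)\|_{L^n}\le Ca\ln n,\qquad\|Y_3(x)\|_{L^n}\le\frac{Cn\ln^2n}{a}.
$$

*Proof.* Write $S=\sum_{k=1}^nS_k$, where $S_k$ has its frequencies in $\{2^{-k}<|\xi|\le2^{1-k}\}$. The fields $S_k$ are independent. Put $U:=\sqrt{n\ln n}$.

*Step 1: divergence-free correctors.* For a unit vector $\nu$, let $\nu_\xi$ be its orthogonal projection onto $\xi^\perp$, and set
$$
q_\nu(\xi):=-\frac{\nu_\xi}{\max\{|\nu_\xi|,n^{-2}\}^2}.
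$$
Let $D_{k,\nu}$ and $W_{k,\nu}$ be obtained from $S_k$ by the multipliers $q_\nu$ and $i\xi\times q_\nu/|\xi|^2$. These are real vector fields. The multipliers are Lipschitz in $\nu$, so we may take versions that are smooth in $x$ and jointly continuous in $(x,\nu)$. Since $\xi\cdot q_\nu=0$, we have $\operatorname{curl}W_{k,\nu}=D_{k,\nu}$.

If $\vartheta$ is the angle between $\xi$ and $\nu$, then $|\nu_\xi|=\sin\vartheta$. The integral of $|q_\nu|^2$ over the unit sphere is therefore
$$
2\pi\int_0^\pi\frac{\sin^3\vartheta}{\max\{\sin\vartheta,n^{-2}\}^4}\,d\vartheta\le C\ln n .
$$
The multiplier $1+\nu\cdot q_\nu$ takes values in $[0,1]$ and vanishes outside a solid angle $Cn^{-4}$. Hence, at every point and for every multi-index $|\alpha|\le3$,
$$
\mathbb E|\partial^\alpha D_{k,\nu}|^2\le C4^{-k|\alpha|}\ln n,\quad\ \mathbb E|W_{k,\nu}|^2\le C4^k\ln n,\quad\ \mathbb E|S_k+\nu\cdot D_{k,\nu}|^2\le Cn^{-4}.\tag{10}
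$$

On a cube of side $2^k$, the supremum of a smooth function $|D|$ is at most the sum, over $\alpha\in\{0,1\}^3$, of the averages of $2^{k|\alpha|}|\partial^\alpha D|$. By (10) and Jensen's inequality, there is a constant $C_1$ such that this supremum $G$ for $D_{k,\nu}$ satisfies $\mathbb E\exp(G^2/(C_1\ln n))\le2$. A cube $Q$ of side $2n^22^k$ is a union of $8n^6$ such cubes, so
$$
\mathbb E\exp\Big(\frac{\sup_Q|D_{k,\nu}|^2}{C_1\ln n}\Big)\le16n^6.\tag{11}
$$

*Step 2: the recursion.* Let $s:=\lceil4\log_2n\rceil$. Fix a residue class modulo $s$, and go through its members $k\in\{1,\dots,n\}$ in decreasing order. We update two smooth fields $Y$ and $Z$, both initially zero. The field $Y$ will have the correct divergence, and $Z$ will be an approximation of $Y$ with values in $\mathcal C$.

At step $k$, put $\rho:=n^22^k$. Take a smooth nonnegative partition of unity $\{\chi_z:z\in\rho\mathbb Z^3\}$ such that $\chi_z$ is supported in $Q_z:=z+[-\rho,\rho]^3$ and $|\nabla\chi_z|\le C/\rho$. Set
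$$
\nu_z:=\nu(Z(z)),\qquad D_z:=D_{k,\nu_z},\qquad W_z:=W_{k,\nu_z},\qquad G_z:=\sup_{Q_z}|D_z|.
$$
Define $b_z$ and $p_z(x)$ by (9) with $y=Z(z)$, $D=D_z(x)$ and $G=G_z$. Note that $b_z$ does not depend on $x$ and that $|b_z|\le1$. The updates are
$$
Z^+:=\sum_z\chi_z\,(Z(z)+p_z),\qquad Y^+:=Y+S_ke_3+\operatorname{curl}\sum_zb_z\chi_zW_z .
$$
Then $\operatorname{div}Y^+=\operatorname{div}Y+\partial_3S_k$. By Lemma 4.1 and convexity, $Z^+$ takes values in $\mathcal C$. The field $Z$ is independent of $S_k$, so (10) and (11) apply to $D_z$ and $W_z$ conditionally on $Z$.

*Step 3: the size of $Z$.* Let $\theta:=a/(30C_1\ln n)$. The convexity of $e^{\theta\Psi}$, Lemma 4.1 and (11) give
$$
\sup_x\mathbb Ee^{\theta\Psi(Z^+(x))}\le16n^6\sup_x\mathbb Ee^{\theta\Psi(Z(x))}.
$$
There are at most $n/s+1$ steps, and $\Psi\ge\Psi(0)=a$. At the end, $X:=\theta(\Psi(Z(x))-a)\ge0$ therefore satisfies $\mathbb Ee^X\le e^{Cn}$. Since $X^n\le n^ne^X$, we obtain $\|X\|_{L^n}\le Cn$. Thus
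$$
|Z'(x)|<a,\qquad\|Z_3(x)\|_{L^n}\le a+\frac{Cn}\theta\le\frac{Cn\ln n}{a}.\tag{12}
$$

*Step 4: the difference $Y-Z$.* Let $\ell(Z):=\sup_x\|\nabla Z(x)\|_{L^n}$. For $x\in Q_z$, we have $\|Z(x)-Z(z)\|_{L^n}\le C\rho\,\ell(Z)$. Differentiating $Z^+$ and using $\sum_z\nabla\chi_z=0$ and (10), we find a constant $C_2$ such that
$$
\ell(Z^+)\le C_2\,\ell(Z)+C_2U2^{-k}.
$$
For large $n$ we have $2C_22^{-s}\le1$. By induction, $\ell(Z)\le2C_2U2^{-k-s}$ before step $k$.

A direct calculation gives
$$
(Y^+-Z^+)-(Y-Z)=\sum_z\Big[\chi_z\,(Z-Z(z))+\chi_z\,(S_k+\nu_z\cdot D_z)e_3+b_z\nabla\chi_z\times W_z\Big].
$$
At each point, boundedly many summands are nonzero. By (10) and $2^{-s}\le n^{-4}$, each of the three terms has $L^n$-norm at most $CUn^{-2}$. The errors from all $n$ steps, in all residue classes together, therefore total at most $CU/n\le C$.

Finally, we add the fields $Y$ of the $s$ residue classes. Their sum has divergence $\partial_3S$, and (12) gives the stated bounds. ☐

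We now apply this result to the parallel-beam noise. Let $\eta$ be the centered stationary generalized Gaussian field with
$$
\mathbb E\,\eta(u)^2=\int|\hat u(\xi)|^2\frac{d\xi}{|\xi'|}.
$$
Its restriction to voxel images is a Gaussian vector in $\mathbb R^d$, which we also denote by $\eta$.

**Lemma 4.3.** *For every large integer $n$, there are random variables $X_F$ and a centered Gaussian vector $r\in\mathbb R^d$ such that*
$$
\langle\eta,u\rangle=\sum_FX_F[u]_F+\langle r,u\rangle,\qquad u\in\mathbb R^d,
$$
*with $\|X_F\|_{L^n}\le B_n:=C\sqrt n\,\ln^{5/2}n$ and $\mathbb Er_j^2\le C4^{-n}$.*

*Proof.* We split $\eta$ according to frequency. The part with $|\xi|\le2^{-n}$ defines $r$. The integral of $1/|\xi'|$ over this ball is $C4^{-n}$, which bounds $\mathbb Er_j^2$.

Consider next $|\xi|>1/2$. Let $\sigma_F$ be the area measure of a face $F$, and let $j(F)$ be its normal direction. Then
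$$
\hat u(\xi)=-i\sum_F[u]_F\,\xi_{j(F)}|\xi|^{-2}\,\hat\sigma_F(\xi).
$$
This part of $\eta$ thus has the required form, with Gaussian coefficients whose variances are at most
$$
C\int\prod_{j=1}^3(1+\xi_j^2)^{-1}\frac{d\xi}{|\xi'|}<\infty .
$$

It remains to write the part with $2^{-n}<|\xi|\le1/2$ as $\operatorname{div}Y$, with $\sup_x\|Y(x)\|_{L^n}\le C\sqrt n\ln^{5/2}n$. By the divergence theorem, its contribution to $X_F$ is then minus the flux of $Y$ through $F$. We divide this frequency range into three kinds of regions.

(a) Where $|\xi'|>|\xi_3|$ and $|\xi_1|\ge|\xi_2|$, the field is $\partial_1S$, and $S$ has density $1/(|\xi'|\xi_1^2)\le C|\xi|^{-3}$. Proposition 4.2, with the coordinates permuted and $a=\sqrt{n\ln n}$, gives a vector field of $L^n$-norm at most $C\sqrt n\ln^{3/2}n$. The region where $|\xi'|>|\xi_3|$ and $|\xi_2|>|\xi_1|$ is treated in the same way.

(b) Let $K\in\{1,2,4,\dots\}$ with $K\le n$. Where $|\xi_3|/2<K|\xi'|\le|\xi_3|$, the field is $\partial_3S$, and $S$ has density $1/(|\xi'|\xi_3^2)$. The rescaled field $\tilde S(x):=\sqrt K\,S(Kx',x_3)$ again has density $1/(|\xi'|\xi_3^2)$, now on a subset of
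$$
\{|\xi_3|/2<|\xi'|\le|\xi_3|,\ \ 2^{-n}<|\xi|\le1\}.
$$
On this set the density is at most $C|\xi|^{-3}$. Let $\tilde Y$ be given by Proposition 4.2 with $a=\sqrt{(n\ln n)/K}$, and put
$$
Y(x):=\big(K^{1/2}\tilde Y',\,K^{-1/2}\tilde Y_3\big)(x'/K,\,x_3).
$$
Then $\operatorname{div}Y=\partial_3S$, and all components of $Y$ have $L^n$-norm at most $C\sqrt n\ln^{3/2}n$.

(c) The remaining frequencies satisfy $|\xi'|\le|\xi_3|/n$. The field there is $\partial_3S$, where
$$
\mathbb ES^2\le\frac Cn\int_{2^{-n-1}}^1\frac{d\xi_3}{\xi_3}\le C .
$$
We take $Y=Se_3$, whose $L^n$-norm is at most $C\sqrt n$.

There are at most $C\ln n$ regions, and adding their fields completes the proof. ☐

We call a random vector $y\in\mathbb R^d$ *dominated* if $\mathbb E\phi(y)\le\mathbb E\phi(C\eta)$ for every nonnegative convex function $\phi$. We also write
$$
\varepsilon(\Lambda):=\exp(-c\Lambda^2/\ln^5\Lambda),
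$$
where $c$ may be decreased from one statement to the next.

**Lemma 4.4.** *If $y$ is dominated and $\Lambda$ is large, then*
$$
\mathbb E\,\Phi_\Lambda(y)^2\le d\,\varepsilon(\Lambda),\qquad\mathbb P(\Phi_\Lambda(y)>0)\le d\,\varepsilon(\Lambda).
$$

*Proof.* Let $n$ be the largest integer with $C_3B_n\le\Lambda$, where $C_3$ is a sufficiently large constant. Then $n\ge c\Lambda^2/\ln^5\Lambda$.

Let $u=u^\circ$ and $\|u\|\le1$. By Lemma 3.1, the faces with $|X_F|\le eB_n$ contribute at most $CB_n\mathrm{TV}(u)$ to $\langle\eta,u\rangle$. For the other faces we use the Cauchy–Schwarz inequality and $\sum_F[u]_F^2\le12$. Hence
$$
\Phi_\Lambda(C\eta)^2\le C\sum_FX_F^2\,\mathbf 1\{|X_F|>eB_n\}+C\|r\|^2 .
$$
Each term of the sum has expectation at most $B_n^2e^{2-n}$, and there are at most $6d$ faces. Since $\Phi_\Lambda^2$ is convex, the first estimate follows.

For the second estimate, let $\|y\|_*:=\max\{\langle y,u\rangle:u=u^\circ,\ \mathrm{TV}(u)\le1\}$. Then $\Phi_\Lambda(y)>0$ exactly when $\|y\|_*>\Lambda$. We show that this event has probability at most $de^{-n}$. The bound is trivial if $N>2^n$, so let $N\le2^n$. Lemmas 3.1 and 4.3 give
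$$
\|\eta\|_*\le C\max_F|X_F|+CN\max_j|r_j| .
$$
By domination, $\mathbb E\|y\|_*^n\le d(CB_n)^n$. Markov's inequality completes the proof, provided that $C_3\ge eC$. ☐

We can now prove the upper bound in (1).

**Theorem 4.5.** *Assume* (H), *and let $R=\mathrm{TV}$. For all large $\Lambda$ and every $N\ge2$,*
$$
V_N(\Lambda)\le\exp(-c\Lambda^2/\ln^5\Lambda).
$$
*Moreover, $u_\star$ is constant with probability at least $1-N^3\exp(-c\Lambda^2/\ln^5\Lambda)$.*

*Proof.* By (H), the covariance of $M^\top\Pi\zeta$ is at most that of $C\eta$. Hence $C\eta$ is distributed as the sum of $M^\top\Pi\zeta$ and an independent centered Gaussian vector. By Jensen's inequality, $M^\top\Pi\zeta$ is dominated. The result follows from Proposition 3.2(i) and Lemma 4.4. ☐

## 5 Lower Bounds

In this section we show that Theorem 4.5 requires the coupling of the slices, and that its logarithm cannot be removed entirely. The first fact follows from test images at a single scale.

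**Theorem 5.1.** *Assume* (H). *If $\Lambda$ is large and $N\ge C\Lambda^2$, then $V_N'(\Lambda)\ge c\Lambda^{-8}$.*

*Proof.* For even $L$, let $v$ equal $1$ on one half of an $L\times L$ square in a single slice, $-1$ on the other half, and zero elsewhere. By scaling, $\|v\|_H^2=cL^3$. Also $\mathrm{TV}'(v)\le CL$. If $L$ is about a sufficiently large multiple of $\Lambda^2$, then
$$
\mathbb E|\langle\zeta,Mv\rangle|-\Lambda\,\mathrm{TV}'(v)\ge cL^{3/2}.
$$
The cube contains at least $d/(4L^2)$ disjoint squares of this kind. Let $u$ be the sum of the corresponding images $v$, each multiplied by the sign of $\langle\zeta,Mv\rangle$. Proposition 3.2(ii), with $\alpha=cL^{-1/2}$, gives $V_N'(\Lambda)^{1/2}\ge cL^{-2}-CN^{-3}\ge c\Lambda^{-4}$. ☐

For the three-dimensional penalty we use surfaces that are perturbed at many scales. The construction is modeled on the lower bounds for planar matching problems; see [17].

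Let $T$ be the continuous function on $[0,1]$ with $T(0)=0$ whose slopes on $[0,\frac14]$, $[\frac14,\frac34]$ and $[\frac34,1]$ are $1$, $-1$ and $1$. It has mean zero, and $|T|\le1/4$. For $0<\delta<1$ and a square $Q=(y_2,y_3)+[0,\ell]^2$, define
$$
w_Q(x_2,x_3):=\delta\ell\,T\Big(\frac{x_2-y_2}{\ell}\Big)T\Big(\frac{x_3-y_3}\ell\Big)
$$
on $Q$, and $w_Q:=0$ elsewhere. For $h:[0,L]^2\to(-L/2,L/2)$, define
$$
u_h(x):=\mathbf 1\{x_1<L/2+h(x_2,x_3)\}-\mathbf 1\{x_1<L/2\}
$$
on $[0,L]^3$, and $u_h:=0$ elsewhere.

**Lemma 5.2.** *Partition $[0,L]^2$ into squares $Q$ of side $\ell$. Let $h$ and $\tilde h$ be 2-Lipschitz, with $\tilde h-h=\sum_Q\alpha_Qw_Q$. Suppose that all $\alpha_Q\in\{0,\pm1,\pm2\}$ and that $p$ of them are nonzero. If $\delta$ is sufficiently small, then*
$$
c\,p\,\delta^2\ell^4\ln(1/\delta)\le\|u_{\tilde h}-u_h\|_H^2\le C\,L^2\delta^2\ell^2\ln(1/\delta).
$$

*Proof.* Let $\phi_r(x):=\max\{1-|x|/r,0\}$ on $\mathbb R^2$. Plancherel's theorem and scaling give, with an absolute constant $c_0$,
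$$
\|v\|_-^2=c_0\int_0^\infty r^{-4}\|v*\phi_r\|^2\,dr.\tag{13}
$$
Let $v$ be the section of $u_{\tilde h}-u_h$ at height $x_3$. It equals $\pm1$ between two Lipschitz graphs whose distance in the $x_1$-direction is at most $\delta\ell/8$, and it vanishes elsewhere.

For the upper bound we use $\|v*\phi_r\|^2\le\|v*\phi_r\|_1\|v*\phi_r\|_\infty$. If $r\le\ell$, the two factors are at most $Cr^2\delta\ell L$ and $C\min\{r^2,r\delta\ell\}$. This range contributes at most $CL\delta^2\ell^2\ln(1/\delta)$ to (13).

If $r>\ell$, cut $v$ into $L/\ell$ pieces along the partition of the $x_2$-axis. Each piece has integral zero, $L^1$-norm at most $\delta\ell^2$, and diameter at most $C\ell$. Its convolution with $\phi_r$ is therefore bounded by $C\delta\ell^3/r$ and supported in a disc of radius $Cr$. At most $Cr/\ell$ of these discs contain a given point. The two factors are now at most $CL\delta\ell^2r$ and $C\delta\ell^2$, so this range contributes at most $CL\delta^2\ell^2$. Integration in $x_3$ proves the upper bound.

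For the lower bound, let $\alpha_Q\ne0$ and $\delta\ell\le r\le\ell/16$. Consider the points $x$ with
$$
\frac{x_3-y_3}{\ell}\in\Big[\frac18,\frac38\Big],\qquad\frac{x_2-y_2}\ell\in\Big[\frac3{16},\frac5{16}\Big],\qquad\Big|x_1-\frac L2-h(x_2,x_3)\Big|\le\frac r8 .
$$
They form a set of volume $cr\ell^2$, and these sets are disjoint for different $Q$. On $[x_2-r,x_2+r]$, the function $(\tilde h-h)(\cdot,x_3)$ has constant sign and modulus at least $\delta\ell/64$. The part of the support of $v$ over $[x_2-r/8,x_2+r/8]$ lies within distance $3r/5$ of $x'$. Hence $|v*\phi_r(x')|\ge cr\delta\ell$. By (13),
$$
\|u_{\tilde h}-u_h\|_H^2\ge c\,p\,\delta^2\ell^4\int_{\delta\ell}^{\ell/16}\frac{dr}r ,
$$
which proves the lower bound. ☐

We shall use the following form of Sudakov's minoration, due to Talagrand [17, Proposition 2.4.9]. There is an absolute constant $c_*>0$ with the following property. Let $X$ be a centered Gaussian process, with its index set carrying the $L^2$ distance. Suppose that the points $t_1,\dots,t_q$ are at mutual distances at least $a$, and that the nonempty finite sets $H_j$ lie within distance $c_*a$ of $t_j$. Then
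$$
\mathbb E\max_{\bigcup_jH_j}X\ge c_*a\sqrt{\ln q}+\min_j\mathbb E\max_{H_j}X.\tag{14}
$$

**Lemma 5.3.** *There is an integer $\varrho$, depending only on $\kappa$, with the following property. Let $n$ be large and $L:=\varrho^{2n}\le N$. In every block of $L^3$ voxels there is a finite family $\mathcal U\subset[-1,1]^d$ of images supported in the block such that every $u\in\mathcal U$ has mean zero in each slice, $\mathrm{TV}(u)\le CL^2$, and*
$$
\mathbb E\max_{u\in\mathcal U}\langle\zeta,Mu\rangle\ge cL^2\sqrt{n\ln n}.
$$

*Proof.* The norm $\|\cdot\|_H$ is translation invariant, so we use coordinates in which the block is $[0,L]^3$. Let $\varrho$ be a multiple of 4, and put $\ell_k:=L\varrho^{-k}$ and $\delta:=1/(4\sqrt n)$.

We build a tree of functions with root $0$ and depth $n$. Given a node $h$ at depth $k-1$, partition $[0,L]^2$ into squares of side $\ell_k$. Call a square *active* if $|\nabla h|\le1$ throughout its interior. The children of $h$ have the form $h+\sum_Q\pm w_Q$, where the sum is over the $p$ active squares. By the Varshamov–Gilbert bound, we can choose at least $e^{p/8}$ sign patterns, any two of which differ in at least $p/4$ places. Every node is 2-Lipschitz, has modulus less than $L/2$, and has mean zero in $x_2$.

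We claim that $p\ge\frac12(L/\ell_k)^2$. On each square $Q$ of side $\ell_k$, the function $h$ is bilinear, hence harmonic, and $w_Q$ vanishes on $\partial Q$. Thus $\nabla w_Q$ is orthogonal to $\nabla h$ in $L^2$. By induction, the mean of $|\nabla h|^2$ is at most $n\delta^2=1/16$. The oscillation of $\nabla h$ on $Q$ is at most $\sqrt2\,\delta\sum_{j<k}\ell_k/\ell_j\le1/2$. Therefore $|\nabla h|\ge1/2$ throughout an inactive square, and at most a quarter of the squares are inactive. This proves the claim.

Put $a_k:=\delta L\ell_k\sqrt{\ln n}$. By Lemma 5.2, in the distance $\|u_{\tilde h}-u_h\|_H$, siblings at depth $k$ are at least $ca_k$ apart. All descendants of a node at depth $k$ lie within $C\sum_{j>k}a_j\le Ca_k/\varrho$ of it. These constants do not depend on $\varrho$.

Let $P$ denote averaging over voxels. The function $u_h-Pu_h$ is bounded by 1 and supported within a bounded distance of the graph of $L/2+h$. The kernel formula for $\|\cdot\|_-$ gives $\|u_h-Pu_h\|_H^2\le CL^2\ln L$. Since $\ell_n=\sqrt L$, this is at most $(a_n/\varrho)^2$ for large $n$. By (H), both distance estimates therefore hold, with other constants, for the Gaussian process $X_h:=\langle\zeta,MPu_h\rangle$.

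We fix $\varrho$ so large that (14) applies at every node. Induction from the leaves to the root gives
$$
\mathbb E\max_{h\text{ a leaf}}X_h\ge c\sum_{k=1}^na_k\frac L{\ell_k}\ge cL^2\sqrt{n\ln n}.
$$
Let $\mathcal U$ consist of the images $Pu_h$ of the leaves. Each $u_h$ is a difference of indicators of two sets with perimeter at most $CL^2$. Hence, with $e_1,e_2,e_3$ the coordinate vectors,
$$
\mathrm{TV}(Pu_h)\le\sum_{j=1}^3\|u_h(\cdot+e_j)-u_h\|_1\le CL^2 .\qquad☐
$$

We now obtain the lower bound in (1).

**Theorem 5.4.** *Assume* (H). *If $\Lambda$ is large and $N\ge\exp(C\Lambda^2/\ln\Lambda)$, then*
$$
V_N(\Lambda)\ge\exp(-C\Lambda^2/\ln\Lambda).
$$

*Proof.* Take $n:=\lceil C_4\Lambda^2/\ln\Lambda\rceil$ in Lemma 5.3. If $C_4$ is sufficiently large, every block satisfies
$$
\mathbb E\max_{u\in\mathcal U}\big[\langle\zeta,Mu\rangle-\Lambda\,\mathrm{TV}(u)\big]\ge L^2 .
$$
The cube contains at least $d/(8L^3)$ disjoint blocks. Let $u$ be the sum of their maximizers. Since TV is subadditive, Proposition 3.2(ii) applies with $\alpha=1/(8L)$ and gives $V_N(\Lambda)^{1/2}\ge cL^{-3}-CN^{-3}$. Thus $V_N(\Lambda)\ge cL^{-6}$ whenever $N\ge CL$. Since $\ln L\le C\Lambda^2/\ln\Lambda$, the result follows. ☐

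## 6 Poisson Data at Finite Dose

In this section we return to problem (2) without passing to a limit. The curvature of the Poisson likelihood decreases where the fitted counts are large. Our bound for the CV therefore contains the ratio
$$
\omega:=\max_i\frac{(Af_\star+t\gamma)_i}{\bar g_i}.
$$
The statement about exact constancy does not involve this ratio.

**Theorem 6.1.** *Assume* (H). *Let $R=\mathrm{TV}$ and $0<\lambda\le1$, and suppose that $\Lambda=\lambda\sqrt{tN}$ is large. Put $\mu:=\min_i\bar g_i$ and $p_0:=2me^{-\mu/10}$.*

*(i) With probability at least $1-N^3\varepsilon(\Lambda)-p_0$, every solution of* (2) *is constant.*

*(ii) With probability at least $1-\varepsilon(\Lambda)-p_0$, every solution of* (2) *satisfies*
$$
\mathrm{CV}(f_\star)\le\omega\sqrt{N/t}\;\varepsilon(\Lambda).
$$
*If $\mu\ge N^3$, then $\omega\le3$ on the same event.*

*Proof.* We may assume that $p_0\le1$. Let $E_i$ be the event $|g_i-\bar g_i|\le\bar g_i/2$. By Chernoff's bound, $\sum_i\mathbb P(E_i^c)\le p_0$. Define
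$$
\tilde\zeta_i:=\zeta_i^t\mathbf 1_{E_i}-\mathbb E(\zeta^t_i\mathbf 1_{E_i}).
$$
The subtracted mean has modulus at most $\mathbb P(E_i^c)^{1/2}$. Hence $\|\zeta^t-\tilde\zeta\|\le1$ on $E:=\bigcap_iE_i$.

The variables $\tilde\zeta_i$ are independent and centered. By Bernstein's inequality, they are sub-Gaussian with an absolute constant. Therefore $\mathbb E(\pm\tilde\zeta_i-x)_+\le\mathbb E(C\zeta_i-x)_+$ for all $x\ge0$, which means that $\tilde\zeta_i$ precedes $C\zeta_i$ in the convex order. Replacing one coordinate at a time, and then arguing as in Theorem 4.5, we see that $M^\top\tilde\zeta$ is dominated. Also, for any small fixed $c_1>0$, we have $|\langle\zeta^t,e_0\rangle|\le c_1\Lambda$ on $E$, apart from an event of probability at most $2e^{-c\Lambda^2}$. We work on the remaining part of $E$.

Put $\omega_i(v):=1+v_i/\sqrt{\bar g_i}$. From (5) we obtain $\nabla\mathcal L(0)=-\zeta^t$ and
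$$
\partial_i\mathcal L(v)-\partial_i\mathcal L(\tilde v)=\frac{g_i}{\bar g_i}\cdot\frac{v_i-\tilde v_i}{\omega_i(v)\,\omega_i(\tilde v)}.\tag{15}
$$

We first find the best constant image. The constants between $t/2$ and $3t/2$ correspond to $v=\beta e_0$ with $|\beta|\le\beta_0:=\frac12\|M1\|\sqrt{t/N}$. For these, $1/2\le\omega_i(v)\le3/2$. Since $\|M1\|\ge cN^2$ and $\lambda\le1$, we have $\beta_0\ge c\Lambda$. By (15),
$$
\langle\nabla\mathcal L(\beta e_0),e_0\rangle=-\langle\zeta^t,e_0\rangle+\beta k(\beta),\qquad k(\beta)\ge1/3 .
$$
If $c_1$ is small, this expression has a zero with $|\beta|\le3c_1\Lambda$. Let $\bar u$ be the corresponding rescaled constant image. Then $\nabla\mathcal L(M\bar u)$ is orthogonal to $M1$, and (15) gives
$$
\|\nabla\mathcal L(M\bar u)+\tilde\zeta\|\le1+9c_1\Lambda.\tag{16}
$$

Now let $u$ be any rescaled solution of (2), and put $w:=u-\bar u$. Optimality in the direction of $\bar u$ gives $\langle\nabla\mathcal L(Mu),Mw\rangle+\Lambda\,\mathrm{TV}(w)\le0$. We combine this with (15), (16) and the last estimate of Lemma 3.1. For small $c_1$ and large $\Lambda$, we obtain
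$$
\frac{\|Mw\|^2}{3\omega}\le-\langle\nabla\mathcal L(M\bar u),Mw^\circ\rangle-\Lambda\,\mathrm{TV}(w)\le\langle\tilde\zeta,Mw^\circ\rangle-\frac\Lambda2\mathrm{TV}(w).
$$
Since $w^\circ=u^\circ$ and $\|w^\circ\|\le C\|Mw\|$, it follows that
$$
\|u^\circ\|\le C\|Mw\|\le C\omega\,\Phi,\qquad\Phi:=\Phi_{\Lambda/2}(M^\top\tilde\zeta).\tag{17}
$$

Part (i) follows from (17) and the second estimate of Lemma 4.4. By the first estimate and Markov's inequality, after decreasing $c$, we have $C\Phi\le\sqrt d\,\varepsilon(\Lambda)$ outside an event of probability at most $\varepsilon(\Lambda)/2$. This gives the bound for the CV. If $\mu\ge d$, then on the same event
$$
\omega\le\tfrac32+\|Mw\|/\sqrt\mu\le\tfrac32+\omega\,\varepsilon(\Lambda)\le\tfrac32+\tfrac\omega2,
$$
so $\omega\le3$. ☐

In particular, let $N$ be large, $\lambda\le1$ and $\mu\ge20\ln(2m)$. If
$$
\lambda^2tN\ge C\ln N\,(\ln\ln N)^5,
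$$
then the reconstruction is exactly constant with probability at least $1-1/N-1/(2m)$.

## 7 Concluding Remarks

For a uniform phantom and a scanner satisfying (H), we have determined the high-count noise of the Poisson-TV reconstruction, in the worst case over the grid size, up to logarithmic factors in the exponent:
$$
\sup_NV_N(\Lambda)=\exp\big(-\Lambda^2/(\ln\Lambda)^{\Theta(1)}\big).
$$
The axial differences in the penalty are essential for this law, although the scanner measures each slice separately. Without them, the decay is at best polynomial. These are properties of the minimizer, so they do not depend on the algorithm used to compute it.

The nonlinear construction of Section 4 is responsible for the exponent 2. Over $n$ scales, the least-squares field $\nabla\Delta^{-1}\eta$ has variance of order $n$ and $L^n$-norm of order $n$. Using it in Lemma 4.3 would give only $\exp(-c\Lambda)$ in Theorem 4.5, and it would require $\Lambda^2$ of order $\ln^2N$ for exact constancy.

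The results are consistent with the steep fall of the CV reported in [11], but they do not predict those numbers. Our constants are not explicit, and the experiments in [11] use a cylinder with inserts, an interior region of interest and a very small background. Three questions remain open. The first is the exact power of $\ln\Lambda$, which we have located between 1 and 5. The second is whether the factor $\omega$ can be removed from Theorem 6.1(ii) at moderate counts. The third is to prove the lower bounds at finite dose, since we have established them only in the high-count limit.
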